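# Distributed team formation with memoryless agents: message length and convergence time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the team formation problem of Coviello and Franceschetti, in which leaders recruit followers over a bipartite network of $n$ agents. Their memoryless algorithm can take exponential time to fill the last vacancy, and they asked how much communication between leaders is needed to avoid this. We consider protocols in which only leaders with a vacancy act, recruiting at most one follower per round. Such a leader sees everything within distance $r$, including unique names, and passes a $b$-bit message to the leader it displaces. There is no other writable memory and no clock.

Let $3\le r\le n^\gamma$ for a fixed $\gamma<1$. If $b=O(\log n)$, we prove that every randomized protocol of this kind needs $\exp(n^{\Omega(1)})$ rounds, from some matching with one vacancy on some network of maximum degree three. If agents can also read the initial matching, we determine the trade-off: for a large constant $C$ and $C\log n\le b\le\log^2 n/\log\log n$, the optimal worst-case expected time $\tau$ to fill a single vacancy satisfies $\log\log\tau=\Theta(\log^2 n/b)$. Only the upper bound needs access to the initial matching.

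## I. Introduction

In many multi-agent systems the individual agents are meant to be as simple as possible. An agent that keeps no record of the past, and acts only when its own requirement is unmet, is cheap to build and needs no initialization. Communication is a natural way to make up for this simplicity, and it is important to know how much it can achieve.

Coviello and Franceschetti [1] raised this question for team formation. Each leader must recruit a prescribed number of adjacent followers, and each follower serves at most one leader. In their algorithm, a leader with a vacancy asks for a random follower, preferring unmatched ones. The number of vacancies falls below an $\varepsilon$ fraction of the number of followers in polynomial time for fixed $\varepsilon$, with a bound that is exponential in $1/\varepsilon$. Filling the last vacancy, however, can be exponentially slow. They left open how much communication between leaders would remove this gap, and whether the gap occurs on networks of small degree.

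If every agent may keep state and exchange messages continually, $O(\log n)$-bit messages suffice to compute a maximum bipartite matching in polynomial time [2]. We keep the feature that distinguishes [1], namely that satisfied agents remember nothing and initiate nothing, and add two forms of communication. A leader with a vacancy may collect all information within distance $r$ in each round. When it takes a follower from another leader, it may also hand that leader a message of $b$ bits.

Our main result is that messages of $O(\log n)$ bits do not remove the gap, whatever the constant. Even with unique names and $r=n^{0.99}$, every such protocol needs $\exp(n^{\Omega(1)})$ rounds on some network of degree three, from some starting matching. For longer messages, up to $\log^2 n/\log\log n$ bits, the bound becomes
$$\exp\big(2^{\Omega(\log^2 n/b)}\big).$$
We match this up to the constant in the top exponent, for $b$ at least a large multiple of $\log n$, when there is one vacancy and agents can read the initial matching. A corollary of the lower bound is that, from worst-case starts, constant range and $O(\log(1/\varepsilon))$-bit messages cannot make the approximation time of [1] polynomial in $1/\varepsilon$.

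The difficulty is that the matching is itself a large memory. It records the whole route taken by the vacancy, every move can be undone, and the time available is enough to inspect the network many times over. We show that a fast protocol must nevertheless pass through one of a few (position, message) pairs. Nesting the construction shrinks this set until it is empty.

Section II defines the model. Sections III and IV present and analyze the protocol that gives the upper bound. Section V states the lower bound and its consequences, and the Appendix contains its proof.

### A. Related work

Slow convergence is known for several specific matching dynamics. Besides [1], examples include simulated annealing [4] and random alternating walks (see [6]). A chain of hexagons is a standard degree-three bottleneck for Markov chains on matchings [5]. These examples do not address arbitrary protocols that use names and messages. On the positive side, a mobile agent can run depth-first search in polynomial time if it may write a constant number of bits at each node [3].

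The closest technical work concerns jumping automata for directed reachability, introduced by Cook and Rackoff [7] and randomized by Berman and Simon [8]. For automata that see node names, Poon [9] proved that time $T$ requires space $\Omega(\log^2 n/(\log\log n+\log\log T))$. Our trade-off has the same form but does not follow from his. Those automata cannot walk back along an arc and are charged for the positions they store, whereas our protocols keep an entire route, of length up to $n$, for free.

Automata with a stack for backing up were considered by Barnes and Edmonds [10], who proved polynomial time–space trade-offs. Edmonds, Poon and Achlioptas [11] proved a time bound of $2^{\Omega(\log^2(n/S))}$ for node-named automata with space $S=O(n^{1-\delta})$. These results tolerate much more memory than ours, but their time bounds are at most quasi-polynomial. We know of no earlier stretched-exponential bound that allows names, free backtracking and an arbitrary constant times $\log n$ bits.

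We borrow two ideas from this literature: nesting hard gadgets so that each level consumes more memory [7], and hiding a rarely entered path among frequently entered ones [10], [11]. The checkpoint argument that analyzes our construction is, to our knowledge, new. The upper bound adapts Savitch's recursion [12], with multiway splitting as in [13].

## II. Problem formulation

A network is a bipartite graph on a set $L$ of leaders and a set $F$ of $m$ followers. Its $n=|L|+|F|$ agents have distinct names in $\{1,\dots,n\}$. Leader $\ell$ has a constraint $c_\ell\ge1$. A *matching* $M$ gives each leader a team $M(\ell)$ of at most $c_\ell$ adjacent followers, and the teams are disjoint.

A leader is *poor* if $|M(\ell)|<c_\ell$. The *deficit* is $d(M)=\sum_\ell(c_\ell-|M(\ell)|)$. As in [1], $M$ is *stable* if $d(M)=0$, and *$(1-\varepsilon)$-approximate stable* if $d(M)<\varepsilon m$. Logarithms are to base 2.

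**Definition 1 (Repair instance).** A repair instance is a network that admits a stable matching, together with an initial matching $M_0$ of deficit one.

The counterexample of [1] consists of repair instances.

**Definition 2 (View).** The $r$-view of a leader is the subgraph induced by the agents within distance $r$ of it, rooted at that leader. It includes names, constraints, and the restrictions of the current matching and of $M_0$.

**Definition 3 (Protocol).** In a $(b,r)$-protocol, the poor leader holds a message in $\{0,1\}^b$, initially all zeros. In each round it applies a fixed randomized rule to $n$, its $r$-view and the message. The rule outputs a new message, and either waits or recruits one adjacent follower outside the leader's team. If that follower was matched, its former leader becomes poor and takes over the message.

The rule may be arbitrarily hard to compute, and we take it to be defined on all views. It does not see the round number. On repair instances the algorithm of [1] is a $(0,2)$-protocol, since a rejected request amounts to waiting. Including $M_0$ in the view only strengthens a lower bound.

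**Definition 4 (Repair time).** $\tau(n,b,r)$ is the infimum, over $(b,r)$-protocols, of the largest expected number of rounds to reach a stable matching on a repair instance with $n$ agents.

## III. The algorithm

Let $\sigma$ be the leader that is poor in $M_0$. For distinct leaders $u,v$, write $u\to v$ if $u$ is adjacent to a follower in $M_0(v)$. The protocol maintains a *route*, which is a simple path in this digraph from $\sigma$ to the currently poor leader $u$. Each leader on the route other than $u$ holds one of the initial followers of its successor. All other followers are assigned as in $M_0$.

The route is stored in the matching, and two operations change it.

- To *append* $v$, where $u\to v$ and $v$ is off the route, $u$ recruits a follower in $M_0(v)$. A leader other than $u$ is off the route exactly when it has its initial team, so the 3-view shows whether this operation is allowed.
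- To *retreat*, $u\ne\sigma$ recruits the one follower of $M_0(u)$ that it lacks.

Fix an integer $j\ge1$ and let $q=\lceil n^{1/j}\rceil$. The procedure in Table 1 either succeeds, having extended the route by exactly $t$ arcs so that it ends at the leader named $v$, or fails, having restored the route.

**Table 1.** Procedure Go$(k,v,t)$, for $1\le t\le q^k$.

```
if k = 0 then
    if v can be appended, append it and succeed; otherwise fail
split t = t_1 + ... + t_g in a fixed way, with g ≤ q and 1 ≤ t_i ≤ q^(k-1)
i ← 1;  x ← 1
loop
    if x ≤ n then
        if (i < g or x = v) and Go(k-1, x, t_i) succeeds then
            if i = g then succeed
            i ← i + 1;  x ← 1
        else x ← x + 1
    else
        if i = 1 then fail
        i ← i - 1;  x ← 1 + (name of the poor leader)
        retreat t_i times
```

The protocol runs Go$(j,v,t)$ for all $1\le v,t\le n$, retreating $t$ times after each success. Whenever the poor leader is adjacent to an unmatched follower, it recruits that follower and the execution ends. The message holds the state of the recursion.

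## IV. Convergence to stable matchings

**Theorem 1.** *For $1\le j\le\lceil\log n\rceil$, the algorithm is a deterministic $(O(j\log n),3)$-protocol that solves every repair instance in $n^{O(jn^{1/j})}$ rounds.*

**Example 1.** With $j=\lceil\log n\rceil$, messages of $O(\log^2 n)$ bits give repair time $n^{O(\log n)}$.

*Proof of Theorem 1.* Each level of the recursion stores $v,t,i,x$ and a retreat counter, which take $O(\log n)$ bits. An invocation makes at most $2n^q$ recursive calls, and undoing one takes at most $n$ retreats. This gives the bounds on message length and time.

Let $U$ be the set of leaders reachable from $\sigma$. Some leader in $U$ is adjacent to an unmatched follower. Otherwise all neighbors of $U$ would lie in the initial teams of $U$. These contain only $\sum_{\ell\in U}c_\ell-1$ followers, so no stable matching would exist. It therefore suffices to show that the search reaches every leader in $U$.

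We claim that Go$(k,v,t)$ succeeds whenever the current route can be extended by $t$ arcs to a shortest path from $\sigma$ to $v$. For $k=0$ this is immediate. For $k\ge1$, let $v_1,\dots,v_g=v$ be the leaders after $t_1,t_1+t_2,\dots,t$ arcs of such an extension. The procedure searches sequences of names in lexicographic order, so it tries this sequence unless it has already succeeded. The call for $v_1$ succeeds by induction. Whichever path it finds, the resulting route has length equal to the distance from $\sigma$ to $v_1$. The hypothesis thus holds for the call for $v_2$, and so on up to $v_g$. Applying the claim to the route consisting of $\sigma$ alone completes the proof. ∎

## V. Stretched-exponential convergence

We now state the main result. For $b\ge0$ and $\lambda>0$, let
$$X(b,\lambda)=2^{\lambda^2/(16(b+\lambda))}.$$

**Theorem 2.** *There is a constant $\lambda_0$ with the following property. Let $r\ge1$, $\lambda=\log(n/r)\ge\lambda_0$ and $X=X(b,\lambda)$. For every $(b,r)$-protocol and every integer $T\ge2$, there is a repair instance with $n$ agents, maximum degree at most three and all constraints equal to one, on which the protocol reaches a stable matching within $T$ rounds with probability at most*
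$$24\,\lambda\,T\,2^{-X/2}.$$

**Example 2.** If $b\le K\log(n/r)$ for a constant $K$, then $X\ge(n/r)^{1/(16(K+1))}$, and $2^{\Omega(X)}$ rounds are needed with high probability. The case $b=0$ shows that the algorithm of [1] needs stretched-exponential time already at degree three.

The proof is in the Appendix, and we outline it here. The vacancy must travel down a long path. At regular intervals the path branches into $R$ continuations, of which $R-1$ are decoys. From the branching point onward, the continuations look alike until their ends are reached. Decoys branch in the same way, so trying them all takes exponential time. Since a message may hold a hint, we prove that any one message helps with only a few of the $R$ continuations. This suffices when $2^b$ is much smaller than $R$.

For longer messages, we replace the stretch before each branching by a smaller copy of the construction. A fast crossing of that copy must pass through a *checkpoint*, one of a small set of (position, message) pairs. Only a small fraction of these checkpoints also help at the next branching. Each level of nesting therefore divides the number of checkpoints by a large factor, and after $O(1+b/\lambda)$ levels none remain.

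**Corollary 1.** *There is a constant $C$ such that, for fixed $\gamma<1$, $3\le r\le n^\gamma$ and $C\log n\le b\le\log^2 n/\log\log n$,*
$$\log\log\tau(n,b,r)=\Theta\big(\log^2 n/b\big).$$

*Proof.* Take $T=\lfloor2^{X/2}/(48\lambda)\rfloor$ in Theorem 2, which gives $\tau\ge T/2$. Here $\log X=\Omega(\log^2 n/b)=\Omega(\log\log n)$, so $X$ dominates $\log\lambda$ and $\log T=\Omega(X)$. For the upper bound, Theorem 1 with $j=\lfloor b/(C\log n)\rfloor$ gives $\log\log\tau\le(\log n)/j+O(\log\log n)$. ∎

The bound also limits approximation. When several leaders are poor, let each hold its own message and apply the rule, with conflicts resolved in any way.

**Corollary 2.** *Let $n_1=\lfloor1/(2\varepsilon)\rfloor$, $\lambda=\log(n_1/r)\ge\lambda_0$ and $X=X(b,\lambda)$. For every $(b,r)$-protocol, every integer $T\ge2$ and every multiple $n$ of $n_1$, there is a network with $n$ agents and degree at most three that admits a stable matching and has the following property. From some initial matching, a $(1-\varepsilon)$-approximate stable matching is reached within $T$ rounds with probability at most $48\lambda T2^{-X/2}$.*

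*Proof.* Split the names into $g=n/n_1$ sets of size $n_1$. The proof of Theorem 2 works for any fixed set of names and any rule, so we can build a hard repair instance on each set. Take their disjoint union, in which no conflicts arise. Since $\varepsilon m\le g/2$, approximate stability requires more than half of the instances to be solved. Markov's inequality gives the bound. ∎

For constant $r$ and $b=O(\log(1/\varepsilon))$, the worst-case approximation time is thus $\exp(\varepsilon^{-\Omega(1)})$.

## VI. Discussion

When satisfied agents keep no state, the gap found in [1] survives unique names, a range of $n^{0.99}$ and messages of logarithmic length, in stretched-exponential form. For a single vacancy with a readable initial matching, it shrinks at the rate given by Corollary 1, and is at most quasi-polynomial with $O(\log^2 n)$ bits.

We have not determined the message length needed for polynomial time. For $3\le r\le n^\gamma$, Theorem 2 requires $\Omega(\log^2 n/\log\log n)$ bits, while depth-first search solves repair instances with $O(n)$ bits. The results of [11] suggest that the truth is near the upper end. We also do not know whether Theorem 1 holds without access to $M_0$. Finally, our lower bounds use a chosen starting matching, and we make no claim about executions from the empty one.

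## Appendix: Proof of Theorem 2

Fix the protocol and $T$. Before each round, we halt the execution forever with probability $1/T$. The expected number of rounds is then at most $T$, so all expectations below are finite. The first $T$ rounds escape halting with probability $(1-1/T)^T\ge1/4$.

We first encode layered digraphs as networks and define a random layered digraph. We then construct the checkpoints by induction, and finally choose the parameters.

### A. From mazes to networks

A *maze* of width $W$ and depth $\Lambda$ has layers $0,\dots,\Lambda+1$, each with $W$ nodes labeled $1,\dots,W$. Its arcs go from one layer to the next. The *start* and the *goal* are the nodes labeled 1 in the first and last layers.

We turn a maze into an acyclic digraph $\Gamma$ with in-degrees and out-degrees at most two.

- Each node becomes a binary in-tree with $W$ leaves, followed by a directed path of $2r+1$ vertices, followed by a binary out-tree with $W$ leaves. The path is the node's *stem*, and its middle vertex is the node's *center*.
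- For every pair $u,v$ in consecutive layers, a *wire* joins the out-leaf of $u$ indexed by $v$ to the in-leaf of $v$ indexed by $u$. It is a directed path with $2r+2$ inner vertices. Its middle arc is deleted unless $(u,v)$ is an arc of the maze.

Let $\sigma$ and $z$ be the centers of the start and the goal. Delete the arc entering $\sigma$ and the arc leaving $z$.

The network has a leader $\ell_g$, with constraint one, for each vertex $g\ne z$ of $\Gamma$, and a follower $f_g$ for each $g\ne\sigma$. Its edges are the pairs $(\ell_g,f_g)$ for $g\notin\{\sigma,z\}$, which form $M_0$, and the pairs $(\ell_g,f_{g'})$ for the arcs $(g,g')$. It has degree at most three and $O(\Lambda W^2r)$ agents. We add isolated followers to bring the total to $n$. The set of agents does not depend on the arcs of the maze, and we fix their names once and for all.

A directed path $P$ from $\sigma$ defines a matching: assign $f_{g'}$ to $\ell_g$ for each arc $(g,g')$ of $P$, and keep the other followers as in $M_0$. If $P$ ends at $z$, this matching is stable. If it ends at $g\ne z$, then $\ell_g$ is the only poor leader. Recruiting $f_g$ removes the last vertex of $P$. Since $\Gamma$ is acyclic, any other recruitment extends $P$ by one arc. An execution is therefore a sequence of such paths, and it succeeds exactly when $P$ reaches $z$.

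A *visit* $(u,s)$ occurs when $P$ is extended to the center of the node $u$ and the new message is $s$. It opens a *call* at $u$, which closes when that center is removed from $P$. Calls at nodes of the same layer are disjoint in time.

**Property 1.** *During a call at $u$, the distribution of each round is determined by the message, the part of $P$ from the center of $u$ onward, and the maze arcs leaving the last node whose center is on $P$.*

*Proof.* Distances in the network are at least the corresponding undirected distances in $\Gamma$. The middle arc of a wire can therefore affect the view only when $P$ ends inside that wire. In that case the wire leaves the last node whose center is on $P$.

The centers in the layer of $u$ separate $\Gamma$. Hence the only visible vertices on their earlier side lie on the stems of that layer. Among these, exactly those on the stem of $u$ belong to $P$. ∎

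### B. The random maze

Let $j\ge1$ and $R\ge2$ be integers, let $D\ge2$ be even, and set $\Lambda=D^j$. For $0\le k\le j$, divide layers $1,\dots,\Lambda$ into consecutive *$k$-blocks* of $D^k$ layers. The *gap* between two consecutive layers in this range has *level* $k$ if $k$ is the least integer for which both lie in one $k$-block.

The maze consists of node-disjoint directed paths, called *columns*, and arcs between them.

- The main column runs from the start to the goal.
- At each gap of level $k$, $R-1$ *decoy* columns are born. They begin just after the gap and end in the last layer of the $k$-block containing it.
- Every column, main or decoy, with nodes on both sides of a gap has arcs from its node just before the gap to the first nodes of all decoys born there.

A layer meets at most $1+j(D-1)(R-1)$ columns. We take $W=jDR$ and fill each layer with isolated nodes. Layers $1,\dots,\Lambda$ are labeled by independent uniformly random permutations. The main column guarantees that the network admits a stable matching.

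**Definition 5 (Segment and tunnel).** Let $1\le k\le j$ and $1\le h\le D$. A $(k,h)$-segment is the part of a column in the last $h$ of the $(k-1)$-blocks of some $k$-block, provided that the column meets all those layers. A $k$-tunnel is a $(k,D)$-segment. A $0$-tunnel is a single column node in layers $1,\dots,\Lambda$. The type is regarded as part of the object.

For a segment or tunnel $S$, let $H(S)$ consist of $S$, the decoys born at gaps between its first and last layers, and the arcs among these nodes. We include in $H(S)$ the labels and the division into columns. The construction has the following immediate consequences.

**Property 2.**

1. *Every arc leaving a node of $H(S)$ stays in $H(S)$, except for arcs leaving the last node of $S$.*
2. *Every node of $S$ other than the first has exactly one incoming arc.*
3. *For $h\ge2$, a $(k,h)$-segment $S$ is a $(k-1)$-tunnel $A$ followed by a $(k,h-1)$-segment $S_1$. The decoys born just after $A$ are $(k,h-1)$-segments $S_2,\dots,S_R$. Permuting the label sequences of $S_1,\dots,S_R$ leaves $H(S)$ unchanged as a labeled digraph.*

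For the last assertion, note that in $H(S)$ each $S_i$ is entered only from the last node of $A$, and that all the $S_i$ have arcs to the same later decoys.

### C. Referees and checkpoints

**Definition 6 (Referee).** A referee for $S$ watches a call at the first node of $S$. At one visit of the call, possibly the opening visit, it may announce *win* or *loss*, depending on the history of the call so far. It has a set $K(S)\subseteq S\times\{0,1\}^b$ of *checkpoints*, and satisfies three conditions.

- **(R1)** If the call visits the last node of $S$, an announcement is made no later than the first such visit.
- **(R2)** A loss is announced only at a visit belonging to $K(S)$.
- **(R3)** The referee and $K(S)$ are determined by the type of $S$ and by $H(S)$.

Referees belong to the analysis and do not affect the execution. A *trial* is the part of a call up to the announcement, or the whole call if there is none. Its *cost* is its number of visits, including the opening one.

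For fixed labels and a fixed opening message, let $\mathrm{win}$ be the probability of a win, $\mathrm{dec}$ the probability of an announcement of either kind, and $\mathrm{cost}$ the expected cost. By Properties 1 and 2(1) and condition (R1), the law of a trial depends only on its type, $H(S)$ and the opening message.

Put
$$\theta_k=3k\,2^{-D/2},\qquad \kappa_k=2^b\,(11D^2/R)^k .$$

**Lemma 1.** *There are referees such that every $k$-tunnel $S$ satisfies*
$$\mathrm{win}\le\theta_k\,\mathrm{cost},\qquad \mathbb E|K(S)|\le\kappa_k. \tag{1}$$
*The first inequality holds for all labels and opening messages. The expectation in the second is over the labels.*

We prove the lemma by induction on $k$. The referee of a $0$-tunnel announces a loss at once, and all $2^b$ pairs are checkpoints. For $k\ge1$, we show by induction on $h$ that every $(k,h)$-segment satisfies
$$\mathrm{win}\le(2^{-a}+\theta_{k-1})\,\mathrm{cost}+2^{a+1-h}\,\mathrm{dec}\quad\text{for every integer }a, \tag{2}$$
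$$\mathbb E|K(S)|\le(h-1)\,\frac{11D}{R}\,\kappa_{k-1}. \tag{3}$$
Since $\mathrm{dec}\le1\le\mathrm{cost}$, taking $h=D$ and $a=D/2$ then gives (1).

For $h=1$, the referee announces a win at once and $K(S)=\emptyset$. Inequality (2) holds because $2^{-a}+2^a\ge1$.

For the rest of the proof of Lemma 1, let $h\ge2$, and let $A,S_1,\dots,S_R$ be as in Property 2(3). Referees for these have already been constructed.

### D. A checkpoint favors few segments

For each $(x,s)\in K(A)$, consider the following *experiment*. Delete the arcs leaving the last node of $S$. Start from a visit $(x,s)$ inside a call at the first node of $S$, and run until that call closes or the execution halts. By Property 2(2), the path from the first node of $S$ to $x$ is unique. By Property 1, the law of the experiment therefore depends only on $(x,s)$ and on $H(S)$ as a labeled digraph.

For each $i$, apply the referee of $S_i$ to every call at the first node of $S_i$, until it makes its first announcement. At that moment $S_i$ is *decided*. The experiment itself continues. Define:

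- $\mathrm{dec}_i$, the probability that $S_i$ is decided;
- $\mathrm{win}_i$, the probability that it is decided by a win;
- $\mathrm{cost}_i$, the expected number of visits to any nodes after the initial visit, up to and including the one that decides $S_i$. If $S_i$ is never decided, all visits after the initial one count.

We say that $(x,s)$ *favors* $S_i$ if, for some integer $a$,
$$\mathrm{win}_i>(2^{-a}+\theta_{k-1})\,\mathrm{cost}_i+2^{a+1-h}\,\mathrm{dec}_i. \tag{4}$$

**Lemma 2.** *A checkpoint of $A$ favors at most $11D$ of the segments $S_1,\dots,S_R$.*

*Proof.* We have $\mathrm{win}_i\le\mathrm{cost}_i$ and $\mathrm{win}_i\le\mathrm{dec}_i$, so (4) forces $1\le a\le h-2$. It suffices to show that, for each $a$, at most eleven indices satisfy (4). Suppose that all indices in a set $I$ of size twelve do.

The trials on the segments $S_i$, $i\in I$, are disjoint in time. Say that such a trial is in *phase* $\varphi\in\{1,\dots,12\}$ if exactly $\varphi-1$ of these segments were decided before it opened. Let $P_\varphi$, $Q_\varphi$ and $C_\varphi$ be the expected number of wins, the expected number of announcements and the expected total cost of the trials in phase $\varphi$.

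The phase of a trial is known when it opens. We may therefore apply (2) for $h-1$ to each trial, conditionally on the past, and sum. For every integer $a'$, this gives
$$P_\varphi\le(2^{-a'}+\theta_{k-1})\,C_\varphi+2^{a'+2-h}\,Q_\varphi. \tag{5}$$

A trial in phase $\varphi$ is counted in full in $\mathrm{cost}_i$ for each of the $13-\varphi$ indices $i\in I$ that were undecided before it opened. Hence
$$\sum_{i\in I}\mathrm{win}_i=\sum_\varphi P_\varphi,\qquad \sum_{i\in I}\mathrm{dec}_i=\sum_\varphi Q_\varphi,\qquad \sum_{i\in I}\mathrm{cost}_i\ge\sum_\varphi(13-\varphi)\,C_\varphi .$$
Moreover, $Q_\varphi$ is the probability that at least $\varphi$ of the twelve segments are decided. It is non-increasing in $\varphi$, so $Q_{10}+Q_{11}+Q_{12}\le\frac14\sum_\varphi Q_\varphi$.

Write $\alpha=2^{-a}+\theta_{k-1}$ and $\beta=2^{a+1-h}$. For $\varphi\le9$, take $a'=a-2$ in (5) to obtain $P_\varphi\le4\alpha C_\varphi+\frac\beta2Q_\varphi$. For $\varphi\ge10$, take $a'=a$ to obtain $P_\varphi\le\alpha C_\varphi+2\beta Q_\varphi$. Summing,
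$$\sum_{i\in I}\mathrm{win}_i\le\alpha\sum_\varphi(13-\varphi)C_\varphi+\Big(\frac\beta2+\frac{2\beta}4\Big)\sum_\varphi Q_\varphi\le\alpha\sum_{i\in I}\mathrm{cost}_i+\beta\sum_{i\in I}\mathrm{dec}_i .$$
This contradicts the sum of (4) over $I$. ∎

### E. The inductive step of Lemma 1

Define
$$K(S)=K(S_1)\cup\{(x,s)\in K(A):(x,s)\text{ favors }S_1\}.$$
The referee of $S$ first runs the referee of $A$. If that referee makes an announcement, there are three cases.

1. It announces a win. Then the referee of $S$ announces a win.
2. It announces a loss at a checkpoint that favors $S_1$. Then the referee of $S$ announces a loss.
3. It announces a loss at any other checkpoint. Then the referee of $S$ applies the referee of $S_1$ to each later call at the first node of $S_1$, and repeats the first announcement made.

Conditions (R2) and (R3) are immediate. To verify (R1), note that by Property 2(2) a visit to the last node of $S$ lies inside a call at the first node of $S_1$. That call opens after a visit to the last node of $A$, by which time the referee of $A$ has announced. In case 3, condition (R1) for $S_1$ then supplies an announcement in time.

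*Proof of (2).* Let $\pi(x,s)$ be the probability that case 3 occurs at $(x,s)$. From that visit until $S_1$ is decided, the call has the same law as the experiment for $(x,s)$. Indeed, the arcs deleted in the experiment have no effect before the last node of $S$ is visited. Using the subscript $A$ for the initial trial on $A$, we obtain
$$\mathrm{win}=\mathrm{win}_A+\sum_{(x,s)}\pi(x,s)\,\mathrm{win}_1(x,s),$$
$$\mathrm{cost}=\mathrm{cost}_A+\sum_{(x,s)}\pi(x,s)\,\mathrm{cost}_1(x,s),\qquad \mathrm{dec}\ge\sum_{(x,s)}\pi(x,s)\,\mathrm{dec}_1(x,s).$$
By (1) for $k-1$, we have $\mathrm{win}_A\le\theta_{k-1}\mathrm{cost}_A$. No checkpoint in these sums favors $S_1$, so for each of them (4) fails for $i=1$ and every $a$. Adding these inequalities proves (2).

*Proof of (3).* Condition on the unordered collection of the $R$ label sequences of $S_1,\dots,S_R$, and on all other labels. The sequence carried by $S_1$ is then uniform among the $R$ possibilities.

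The conditioning fixes $H(A)$, and hence $K(A)$. By Property 2(3), it fixes the law of each experiment. By (R3), it also fixes the referee attached to each label sequence, because $H(S_i)$ consists of that sequence and of decoys common to all $i$. For each checkpoint of $A$, the set of favored label sequences is therefore fixed. By Lemma 2, it contains the sequence of $S_1$ with probability at most $11D/R$. Thus
$$\mathbb E|K(S)|\le\mathbb E|K(S_1)|+\frac{11D}R\,\mathbb E|K(A)|.$$
This proves (3) and completes the proof of Lemma 1. ∎

### F. The choice of parameters

If $X<2$, the probability bound in Theorem 2 exceeds one and there is nothing to prove. Otherwise $b\le\lambda^2/16$. Let $D$ be the largest even integer not exceeding $X$, and set
$$j=\lfloor8b/\lambda\rfloor+1,\qquad R=22D^2\lceil2^{b/j}\rceil .$$
Then $j\le\lambda$ and $2b/j\le\lambda/4$. Also $2j+12\le16(b+\lambda)/\lambda$, which gives $D^{j+6}\le2^{\lambda/2}$. Before padding, the number of agents is
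$$O(\Lambda W^2r)=O\big(r\,j^2D^{j+6}\,2^{2b/j}\big)=O\big(r\lambda^2\,2^{3\lambda/4}\big).$$
This is at most $r2^\lambda=n$ when $\lambda_0$ is large enough.

The part $S^*$ of the main column in layers $1,\dots,\Lambda$ is a $j$-tunnel, and
$$\mathbb E|K(S^*)|\le\kappa_j\le2^{-j}<1.$$
Fix labels for which $K(S^*)=\emptyset$, and apply the referee of $S^*$ to every call at its first node. By (R2), no loss is ever announced. The goal can be reached only by visiting the last node of $S^*$ within such a call, so by (R1) a successful execution contains a win.

These trials are disjoint, and each round contains at most one visit, so their expected total cost is at most $T$. Summing (1) over the trials, the expected number of wins is at most $\theta_jT$. The execution with halting therefore succeeds with probability at most $\theta_jT$.

Halting is independent of the protocol's own randomness. Hence the original protocol succeeds within $T$ rounds with probability at most
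$$4\theta_jT=12\,j\,T\,2^{-D/2}\le24\,\lambda\,T\,2^{-X/2},$$
where we used $j\le\lambda$ and $D>X-2$. ∎
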